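# Small nonparametric tolerance regions for directional data in growing dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Mushkudiani (2000) proved asymptotic normality of the coverage of the smallest cap containing a prescribed number of observations, for a fixed distribution on the circle or sphere with connected support and a unique minimum volume cap. We let the dimension $d$ and the distribution vary with the sample size $n$. An error bound in terms of a separation index extends the limit law to slowly growing dimension, and we find the necessary and sufficient condition for a fixed density.

The main result concerns $d\gg n$, where caps shatter the sample. Suppose the tangent directions are sub-Gaussian with sufficiently large effective dimension, and the colatitude obeys certain density and size bounds. Then the original limit law is false, but it becomes true when the observations on the boundary of the cap are not counted. This yields one tolerance region that is asymptotically exact in both regimes. For von Mises–Fisher data with concentration proportional to $d\to\infty$, its confidence level tends to the nominal value if $d^3\log^4d\ll n$, to zero if $n^{1/3}\ll d\ll n^{2/3}$, and to the nominal value again if $n\log^2n\ll d\ll n^2$.

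*Mathematics Subject Classification:* 62G15, 62H11, 60F05.

*Key words:* tolerance region, spherical data, minimum volume set, high dimension, asymptotic normality.

## 1 Introduction

The distribution-free tolerance regions of Wilks (1941) and Tukey (1947) rest on auxiliary orderings of the data. Di Bucchianico, Einmahl and Mushkudiani (2001) replaced these by minimum volume sets, and Mushkudiani (2000) carried the idea over to directions. Let $\hat C_n$ be the smallest cap containing at least $nt+q\sqrt n$ of $n$ observations from $P$. Theorem 1 of the latter paper states that $C=\hat C_n$ satisfies

$$\sqrt n\,(t-P(C))+q\xrightarrow{d}N(0,t(1-t)).\tag{1}$$

There $P$ is fixed, lives on the circle or the two-dimensional sphere, has a density that is positive exactly on a connected open set, and has a unique smallest cap of content $t$. Guaranteed coverage and mean coverage regions follow from (1).

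Later work is of three kinds.

- In fixed dimension, Berthet and Einmahl (2022) found the cube root limit of the minimum volume set itself. Mukherjee, Banerjee and Ritov (2021) obtained cube root rates for the related maximum score estimator in growing dimension.
- Vapnik–Chervonenkis (VC) bounds control the coverage of minimum volume sets to within $O(\sqrt{d/n})$ for classes such as balls; see Scott and Nowak (2006) and Gao, Shan, Srinivas and Vijayaraghavan (2025). They say nothing when $d\ge n$.
- Finite-sample validity can be enforced by a different calibration, as in conformal prediction (Lei, Robins and Wasserman (2013)) or the scan calibration of De Leon, Prado and Sansó (2026) on the line. This does not determine the coverage of $\hat C_n$.

We improve (1) in two ways. Theorem 1 gives an error bound that is explicit in $d$, and it replaces the original hypothesis by a necessary and sufficient one. Theorem 2, the main result, treats $d\gg n$ under the nonparametric conditions (C1)–(C4) below. It shows that (1) fails for $\hat C_n$ by exactly $B_n/\sqrt n$, where $B_n$ is the number of observations on the boundary. A region that counts only interior points satisfies (1) again. To our knowledge, no limit law for the coverage of a minimum volume set was known when the VC dimension exceeds the sample size.

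Several ideas come from elsewhere. Mushkudiani added the number of boundary points to the count in simulations, as an asymptotically negligible adjustment. In scenario optimization the number of support constraints estimates the risk (Garatti and Campi (2022)). That theory requires that a constraint violated by the solution forces it to change, which is not so when the points to be discarded are chosen optimally. Near orthogonality of high-dimensional data was exploited by Hall, Marron and Neeman (2005), and its effect on the number of support vectors by Hsu, Muthukumar and Xu (2021). The counting in Lemma 5 is that of sample compression (Floyd and Warmuth (1995)).

Section 2 defines the regions. Section 3 contains the limit theorems, and Section 4 applies them to von Mises–Fisher data.

## 2 The setup

Let $X_1,\dots,X_n$ be i.i.d. with an absolutely continuous law $P$ on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. Both $d\ge1$ and $P$ may depend on $n$, while $t\in(0,1)$ and $q\in\mathbb R$ are fixed. Write $P_n$ for the empirical measure and $\alpha_n=\sqrt n(P_n-P)$.

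A *cap* is a closed geodesic ball, and its *interior* is the corresponding open ball. Let $\overline P(C)$ be the largest content of a cap with the same radius as $C$. This is a continuous nondecreasing function of the radius. Fix a smallest cap $C^*$ of content $t$ and put

$$\eta(C)=\max\{t-P(C),\ \overline P(C)-t\}\ge0,\qquad 
\delta_n=\max\Big\{n^{-1/2},\ \sup_C\frac{P(C\triangle C^*)}{1+\sqrt n\,\eta(C)}\Big\}.$$

The *separation index* $\delta_n$ is small when all nearly optimal caps are close to $C^*$.

Among the $k$-subsets of the sample, select one whose smallest enclosing cap has least radius, breaking ties by the lexicographic order of the index sets. Call that cap $C_k$. (A smallest enclosing cap of radius below $\pi/2$ is unique. Otherwise choose one measurably.) Put

$$k_n=\lceil nt+q\sqrt n\rceil,\qquad \hat C_n=C_{k_n}.$$

To define the *corrected cap* $\tilde C_n$, let $\tilde k$ be the first $k$ for which the interior of $C_k$ holds at least $k_n$ observations. Then $\tilde C_n$ is the smallest cap concentric with $C_{\tilde k}$ that holds at least $k_n$ observations. If there is no such $k$, set $\tilde C_n=\mathbb S^d$. The construction has no tuning parameter.

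**Lemma 1**
*(a) If $1\le k_n\le n-d-1$, then a.s. each of $\hat C_n,\tilde C_n$ holds between $k_n$ and $k_n+d$ observations and has radius at most that of $C_{k_n+d+1}$.*

*(b) For all $k$ and $y>0$, $\ \mathbb P\{\overline P(C_k)>k/n+y\}\le e^{-2ny^2}$.*

**Proof** (a) Almost surely no hyperplane contains $d+2$ observations, so every boundary holds at most $d+1$. Hence $\tilde k\le k_n+d+1$. By minimality, the interiors of $\hat C_n$ and $\tilde C_n$ hold fewer than $k_n$ observations.

(b) On this event a fixed smallest cap of content $k/n+y$ is smaller than $C_k$, so it holds fewer than $k$ observations. Apply Hoeffding's inequality. □

## 3 Main Results

Below, $K$ denotes constants that depend only on the fixed parameters and may change at each occurrence.

**Theorem 1** *Let $C$ be $\hat C_n$ or $\tilde C_n$, and put $\zeta_n=\{d\,\delta_n\log(e/\delta_n)\}^{1/2}$.*

*(a) There are $c,K>0$, depending only on $t$ and $q$, such that $\zeta_n\le c$ implies*

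$$\mathbb E\big|\sqrt n(t-P(C))+q-\alpha_n(C^*)\big|\le K\zeta_n .$$

*In particular, (1) holds whenever $\zeta_n\to0$.*

*(b) For fixed $d$ and $P$, (1) holds if and only if every cap $C'$ with $P(C')=\overline P(C')=t$ satisfies $P(C'\triangle C^*)=0$.*

If the density is positive exactly on a connected open set, then $\overline P$ is strictly increasing in the radius while it lies in $(0,1)$. So part (b) contains Mushkudiani's theorem.

**Proof** (a) Write $\delta=\delta_n$, $\zeta=\zeta_n$ and $\Gamma=\alpha_n(C)-\alpha_n(C^*)$. Since $d/\sqrt n\le\zeta^2$, Lemma 1(a) applies for small $c$, and it suffices to show $\mathbb E|\Gamma|\le K\zeta$.

We use the following theorem of Li, Long and Srinivasan (2001). For a class of VC dimension $V$ and $a,\delta\le1/2$, if $na^2\delta\ge K(V\log(1/\delta)+x)$, then with probability at least $1-e^{-x}$ every set $A$ in the class satisfies

$$|P_n(A)-P(A)|\le a(\delta+P_n(A)+P(A)).$$

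Apply it to the sets $C'\setminus C^*$ and to the sets $C^*\setminus C'$, with $C'$ ranging over caps. Here $V\le d+2$, and we take $x=\log(ed/\delta)$ and $a=K\zeta/(\sqrt n\delta)\le K\zeta$. Outside an event of probability at most $\delta/d$,

$$|\Gamma|\le K\zeta\big(1+\sqrt n\,\eta(C)\big)\le K\zeta\big(1+|\alpha_n(C^*)|+|\Gamma|+\sqrt n(\overline P(C)-t)_+\big).$$

For small $c$ the term $|\Gamma|$ on the right can be absorbed. The other terms have bounded means, by Lemma 1. On the exceptional event, use Cauchy–Schwarz and $\mathbb E\sup_{C'}\alpha_n(C')^2\le Kd$ (van der Vaart and Wellner (1996), Theorems 2.6.4 and 2.14.1). That event contributes at most $K\sqrt\delta\le K\zeta$.

(b) Under the stated condition, the functions $C'\mapsto P(C'\triangle C^*)/(1+\sqrt n\eta(C'))$ decrease to zero pointwise. They are continuous in the centre and the radius, so $\delta_n\to0$ by Dini's theorem.

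Conversely, let $C'$ violate the condition. If $P(C)>t$, then both $C'$ and $C^*$ are smaller than $C_{k_n+d+1}$, so both hold at most $k_n+d$ observations. Hence $\limsup\mathbb P\{P(C)>t\}\le\mathbb P\{\xi_1\le q,\xi_2\le q\}$, where $\xi_1,\xi_2$ are jointly normal $N(0,t(1-t))$ variables with correlation less than one. This is smaller than the limit $\mathbb P\{\xi_1\le q\}$ required by (1). □

We turn to high dimension. For a pole $\mu\in\mathbb S^d$, which need not be known, write

$$X=\mu\cos R+U\sin R,\qquad R\in[0,\pi],\quad U\perp\mu,\quad|U|=1 .$$

Let $r$ be the $t$-quantile of the colatitude $R$. In the following conditions $c_0\in(0,t/2]$ is fixed, while $\mu$, $D$ and $L$ may depend on $n$.

- **(C1)** $P\{|\langle U,v\rangle|>x|v|/\sqrt D\}\le2e^{-x^2/2}$ for all $v$ and all $x>0$.
- **(C2)** The conditional density of $R$ given $U$ is at most $L$. The density of $R$ is at least $c_0L$ on $[r-c_0/L,\ r+c_0/L]$.
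- **(C3)** $r+c_0/L\le\pi/2$ and $P\{R>\pi/2\}\le t/2$.
- **(C4)** With $\beta=L\tan r$, we have $\beta=o(n)$ and $n+\sqrt n\,\beta\log n=o(D)$.

The number $D$ is an effective dimension: for uniform $U$ one can take $D=d$. No symmetry or smoothness is assumed.

**Theorem 2** *Assume (C1)–(C4), and let $B_n$ be the number of observations on the boundary of $\hat C_n$.*

*(a) The corrected cap $\tilde C_n$ satisfies (1).*

*(b) $\sqrt n(t-P(\hat C_n))+q-B_n/\sqrt n\xrightarrow{d}N(0,t(1-t))$.*

*(c) With probability tending to one, $\sqrt{n\beta}/K\le B_n\le K\sqrt{n\beta}$. Since $\beta\ge t$, the cap $\hat C_n$ does not satisfy (1).*

*(d) Suppose also that, for some $\varphi=\varphi_n$ and every $\epsilon_n\to0$, the density of $R$ is $(1+o(1))\varphi$ uniformly on $[r-\epsilon_n/L,r+\epsilon_n/L]$. Then $B_n/\sqrt{2n\varphi\tan r}\to1$ in probability.*

The proof needs some notation and five lemmas. By (C2) and (C3), $t\le Lr\le\beta$ and $\tan r\le L/c_0$. Thus $\tan^2r\le\beta/c_0=o(n)$. With a large absolute constant $K_0$, put

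$$N=\sqrt{n\beta},\qquad M=K_0(1+n\beta/D)\log n,\qquad Q=\sqrt{MN}.$$

By (C4), $M=o(\sqrt n)$ and $\log n\le M\ll Q\ll N\ll n$.

"With high probability" (w.h.p.) means with probability $1-O(1/n)$, simultaneously for all $k$ with $|k-nt|\le\sqrt{nN}$. All $o(\cdot)$ terms are deterministic and uniform in these $k$, and $n$ is large.

For $0\le\rho<\pi/2$ and $v\perp\mu$ define

$$T_\rho=nL\,\frac{\cos\rho-\cos R}{\sin R},\qquad C(\rho,v)=\{T_\rho\le\langle U,v\rangle\}=\Big\{x:\Big\langle x,\mu+\frac v{nL}\Big\rangle\ge\cos\rho\Big\}.$$

These are exactly the caps of radius below $\pi/2$ that contain $\mu$. The cosine of the radius is

$$\cos\rho\,\big/\sqrt{1+|v|^2/(nL)^2}.\tag{2}$$

The derivative $\partial T_\rho/\partial R=nL(1-\cos\rho\cos R)/\sin^2R$ is at least $nL/2$. It equals $(1+o(1))nL$ when $\rho$ and $R$ are $r+o(1/L)$. So (C2) and (C1) give, for all $\rho,v,b,y$,

$$P\{|T_\rho-\langle U,v\rangle-b|\le y\}\le\frac{4y}n,\tag{3}$$

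$$P\{|\langle U,v\rangle|>\sqrt M\,|v|/N\}\le n^{-20}.\tag{4}$$

By Bernstein's inequality on a grid of quantiles, w.h.p. every interval $J$ satisfies

$$n|(P_n-P)\{R\in J\}|\le K\sqrt{nP\{R\in J\}\log n}+K\log n.\tag{5}$$

For $\rho<r+c_0/L$, let $\rho^\circ$ be $\rho$ rounded down to a multiple of $n^{-6}/L$. There are at most $n^7$ such grid points, and

$$|T_\rho-T_{\rho^\circ}|\le1/n\quad\text{on }\{\sin R\ge1/(Ln^2)\}.\tag{6}$$

The complement of this set has probability at most $\pi/n^2$, and w.h.p. it holds no observation.

Let $G$ be the $n\times n$ matrix with entries $\langle U_i,U_j\rangle$ for $i\ne j$ and zero diagonal, so that $I+G$ is the Gram matrix. A subscript $H$ denotes restriction to an index set $H$.

**Lemma 2** *W.h.p. $\|G\|=o(1)$, and for every $H$ and every $w\in\mathbb R^n$ with at most $s$ nonzero entries,*

$$\|(Gw)_H\|\le\frac{\sqrt{M(s+|H|)}}N\,\|w\|.\tag{7}$$

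**Proof** We follow the decoupling argument of Vershynin (2012, Theorem 5.58). Fix $H$ and $x\ge|H|$. We have $\|G_{HH}\|\le2\max|a^TG_{HH}a|$ over a net of at most $9^{|H|}$ unit vectors $a$. Moreover, $a^TG_{HH}a$ is four times the average over $J\subset H$ of

$$\sum_{i\in J}a_i\langle U_i,y\rangle,\qquad\text{where } y=\sum_{j\in H\setminus J}a_jU_j.$$

Given $y$, this is a sum of independent sub-Gaussian variables, with mean at most $K|y|\sqrt{|H|/D}$ in absolute value. So its absolute value exceeds $K|y|\sqrt{x/D}$ with probability at most $18^{-|H|}e^{-x}$. Since $|y|^2\le1+\|G\|$, with probability at least $1-e^{-x}$,

$$\|G_{HH}\|\le K\sqrt{(1+\|G\|)\,x/D}.$$

Taking $|H|=x=n$ gives $\|G\|=o(1)$. Taking $x=3|H|\log n$ and a union bound gives $\|G_{HH}\|\le\sqrt{M|H|}/N$ for all $H$. This implies (7). □

**Lemma 3** *W.h.p. $C_k=C(\rho,v)$ for some $\rho,v$, and $g=nL(R_{(k)}-\rho)$ lies in $[N/K,KN]$. Under the assumption of Theorem 2(d), $g\sim N\sqrt{2L/\varphi}$.*

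**Proof** By (5), $R_{(k)}=r+o(1/L)$. Write $C_k=\{x:\langle x,a\mu+b\omega\rangle\ge h\}$, where $\omega\perp\mu$ is a unit vector, $a^2+b^2=1$ and $b\ge0$. Comparison with the cap $\{R\le R_{(k)}\}$ gives $h\ge\cos R_{(k)}$. Hence $nh^2\to\infty$ and $1-h^2\le2r^2$.

Suppose $\mu\notin C_k$, that is, $a<h$. Every observation in $C_k$ satisfies $b\langle U_i,\omega\rangle\ge(h-a\cos R_i)/\sin R_i$.

- If $a\le0$ and $R_i\le\pi/2$, this gives $\langle U_i,\omega\rangle\ge h$.
- If $0<a<h$ and $R_i\ge r/2$, the right side is at least $\max\{\sqrt{h^2-a^2},\,ar/4\}$. Since $b^2\le h^2-a^2+2r^2$, we get $\langle U_i,\omega\rangle\ge h/8$.

Now $P\{R>\pi/2\}\le t/2$ and $P\{R<r/2\}\le t-c_0^2$. So in either case the bound applies to at least $n/K$ observations. This contradicts $\sum_i\langle U_i,\omega\rangle^2\le1+\|G\|$. Therefore $C_k=C(\rho,v)$, and $\rho\le R_{(k)}$ by (2).

For any $\rho\le R_{(k)}$, the least $|v|^2$ for which $C(\rho,v)$ holds $k$ observations is $(1+o(1))\Psi$, where

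$$\Psi=\sum_{i\le k}T_\rho(R_{(i)})_+^2 .$$

This holds because $\|G\|=o(1)$ and $T_\rho$ increases in $R$. By (2), the actual $\rho$ maximizes

$$\frac{1+\Theta/(nL)^2}{1+(1+o(1))\Psi/(nL)^2},\qquad \Theta=(nL)^2\Big(\frac{\cos^2\rho}{\cos^2R_{(k)}}-1\Big),\tag{8}$$

and the maximum is at least one.

The addition formula for the cosine gives $\Theta\le KN^2g(1+g/n)$, and $\Theta\sim2N^2g$ when $g=O(N)$. For $g\ge N$, (C2) and (5) give $\Psi\ge g^2\min(g,n)/K$. Since $N=o(n)$, the maximizer has $g\le KN$.

Note that $N^3/(nL)^2\le N/(c_0n)\to0$. For $g=xN$ with $x$ bounded, the ratio (8) therefore equals

$$1+\big(2x-\Psi/N^3+o(1)\big)N^3/(nL)^2 .$$

Since $0\le\Psi/N^3\le Kx^3+o(1)$, the maximizer has $x\ge1/K$. Under the extra assumption, $\Psi/N^3=\varphi x^3/(3L)+o(1)$, which gives $x^2\sim2L/\varphi$. □

For $a\in[-\infty,\infty)^n$ consider the following *selection problem*: choose a $k$-set $S$ and a vector $v$ with $\langle U_i,v\rangle\ge a_i$ for all $i\in S$, so as to minimize $|v|$. Ties are again broken lexicographically.

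**Lemma 4** *Assume the conclusions of Lemma 2, and that*

$$\#\{a_i<-N\}\ge k-KN,\quad\#\{a_i\le N/K\}\le k-N/K,\quad\#\{a_i\le KN\}\ge k+N.\tag{9}$$

*Then the solution is $v=\sum_iw_iU_i$ with $w_i=0$ off $S$. With $z=a-Gw$, $\gamma=\max_iw_i$ and new constants $K$:*

*(a) $w_i=(z_i)_+$ for $i\in S$, the vector $w$ has at most $KN$ nonzero entries, and $N/K\le\gamma\le KN$;*

*(b) $z_j\ge\gamma-KM$ for $j\notin S$.*

**Proof** For a given $S$, quadratic programming duality shows that the least $|v|^2$ is the maximum of

$$\Lambda(w)=2\langle w,a\rangle-w^T(I+G)w$$

over $w\ge0$ supported on $\{i\in S:a_i>-\infty\}$. The maximizer satisfies $w_i=(z_i)_+$ on $S$, and $v=\sum w_iU_i$.

Trying the $k$ smallest $a_i$ shows that the optimum has $\|w\|^2\le KN^3$. Thus

$$\|Gw\|^2=o(N^3).\tag{10}$$

So for each $\epsilon>0$, only $o(N)$ indices have $|(Gw)_i|>\epsilon N$. By the second part of (9), $\gamma\ge N/K$.

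Let $w_l=\gamma$ and $j\notin S$. Let $w'$ be the maximizer for $(S\setminus\{l\})\cup\{j\}$, and put $\Delta=w'-w$. Then $\Delta_l=-\gamma$, $\Delta_j\ge0$, and $\Delta_i(z_i-w_i)\le0$ for the admissible $i\in S$. Since $S$ is optimal,

$$0\le\Lambda(w')-\Lambda(w)\le2\Delta_jz_j-\Delta^T(I+G)\Delta.\tag{11}$$

Hence $\Delta_j>0$, $z_j>0$ and $\|\Delta\|\le4z_j$.

Because $z_j>0$ off $S$, the set $S$ contains all but $o(N)$ of the indices with $a_i<-N$. It therefore contains at most $KN$ other indices. By (10), $w$ has at most $KN$ nonzero entries.

If $z_j\le\gamma$, then $\|w'\|\le5\|w\|$, and the same count applies to $w'$. Split $\Delta=\Delta'+\Delta''$, where $\Delta'$ is the part on $\{j,l\}$. By Lemma 2,

$$\Delta^T(I+G)\Delta\ge\Big(1-\frac{2\sqrt M}N\Big)\|\Delta'\|^2-K\sqrt{\frac MN}\|\Delta'\|\|\Delta''\|+\frac12\|\Delta''\|^2\ge\Big(1-\frac{KM}N\Big)2\gamma\Delta_j .$$

With (11), this gives $z_j\ge\gamma(1-KM/N)$ for every $j\notin S$. Finally, (10) and the third part of (9) provide a $j\notin S$ with $z_j\le KN$. So $\gamma\le KN$, and (b) follows. □

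We use two instances of the selection problem.

- The *actual problem* has $a_i=T_i:=T_\rho(X_i)$, with $\rho$ from Lemma 3. By (2), it is solved by the $k$-set and the vector $v$ of $C_k$, and we always use this solution.
- The *reference problem* is defined for each grid point $\rho^\circ$. Put $T_i^\circ=T_{\rho^\circ}(X_i)$ and $F=\{T_{\rho^\circ}\le K_1Q\}$, with a constant $K_1$ fixed below. Set $a_i=-\infty$ if $X_i\in F$, and $a_i=T_i^\circ$ otherwise. Its solution is marked by a star.

W.h.p. (9) holds for the actual problem and for the reference problem at the rounded value of $\rho$. This follows from Lemma 3, (C2), (5), (6) and $Q=o(N)$.

In the actual problem $T_i-\langle U_i,v\rangle=z_i-w_i$. So $C_k$ holds exactly $k$ observations, and $X_i$ is interior if and only if $z_i<0$.

**Lemma 5** *W.h.p., in both problems and for all $y\ge0$,*

$$\#\{j\notin S:|z_j-\gamma|\le y\}\le K(y+\log n).$$

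**Proof** For a counted index, $z_j=T_\rho(X_j)-\langle U_j,v\rangle$, with $\rho^\circ$ in place of $\rho$ in the reference problem. For fixed $k$ and a fixed grid point, the quantities $\rho,v,\gamma$ are functions of the selected observations. Deleting unselected observations, with $k$ unchanged, does not alter the selection.

Suppose $m$ indices are counted. Then there is an $m$-set $H$ such that every $X_j$, $j\in H$, lies in the set $\{|T_\rho-\langle U,v\rangle-\gamma|\le y\}$ computed from the other observations. (Take this set to be empty if it is undefined.) By (3), the probability of this is at most

$$\binom nm(4y/n)^m\le(4ey/m)^m .$$

Take $m=\lceil30y+10\log n\rceil$ and sum over integers $y$, over $k$ and over the grid. □

The next lemma shows that caps concentric with $C_k$ and lying inside it behave, for the empirical process, like caps centred at $\mu$.

**Lemma 6** *W.h.p. the following holds. Let $C_k=C(\rho,v)$ and $0\le\sigma\le\rho$. Let $C$ be the interior of $C(\sigma,v)$ or, if $\sigma<\rho$, that cap itself. Put $A=\{R\le\sigma^\circ\}$. Then*

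$$P(C\triangle A)\le KQ/n,\qquad|\alpha_n(C)-\alpha_n(A)|\le K\big(M+\sqrt{Q\log n}\big)/\sqrt n=o(1).$$

**Proof** Let $e=Gw$ in the actual problem, so that $z=T-e$.

*Step 1: $|e_i|\le KQ$ for all but $KM$ indices.*

Let $S^0$ index the $k$ smallest $R_i$, and put $w^0_i=(T_i^\circ)_+1\{i\in S^0\}$. This vector has at most $KN$ nonzero entries, each at most $KN$. The sum $\sum_{j\ne i}w_j^0U_j$ runs over either the $k$ or the $k-1$ smallest of the other colatitudes. For a fixed grid point, both candidate sums are independent of $X_i$. So (4) and a union bound give, w.h.p.,

$$\max_i|(Gw^0)_i|\le KQ .$$

Put $\Delta=w-w^0$ and $m=|S\setminus S^0|=|S^0\setminus S|$. The part of $\Delta$ on $S\triangle S^0$ has norm at most $KN\sqrt m$. The rest has at most $KN$ nonzero entries, bounded by $|e_i|+1/n$, so by (7) its norm is at most $KN\sqrt M$. Applying (7) again, for every $H$,

$$\|(G\Delta)_H\|\le K\sqrt{Mm(m+|H|)}+KM\sqrt{N+|H|}.\tag{12}$$

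Let $T_{(k)}$ be the $k$th smallest $T_i$.

- If $\gamma\le T_{(k)}$, take $H=S\setminus S^0$. On this set $z_i\le T_{(k)}\le T_i$.
- Otherwise take $H=S^0\setminus S$. On this set $T_i\le T_{(k)}\le z_i+KM$.

In both cases $|T_i-T_{(k)}|\le KQ+|(G\Delta)_i|$ on $H$. If $m>0$, at least half of $H$ has $|(G\Delta)_i|\le\sqrt{2/m}\,\|(G\Delta)_H\|$. Counting these indices with (3) and (5) gives

$$m\le K\big(Q+\sqrt{Mm}+M\sqrt{N/m}\big),$$

and so $m\le KQ$.

Now (12) gives $\|(G\Delta)_H\|\le KQ\sqrt M$ whenever $|H|\le Q$. Since $M=o(Q)$, at most $KM$ indices have $|(G\Delta)_i|>Q$. This proves Step 1.

Fix $K_1$ so large that $\sqrt M|v|/N\le K_1Q-1$, and that $|e_i|\le K_1Q-1$ for all but $KM$ indices.

*Step 2: comparison with the reference problem.*

Fix a grid point with $P(F)\ge t/2$; the rounded value of $\rho$ is such a point. Let $\mathcal F$ be generated by the set of indices with $X_i\in F$ and by the observations outside $F$. Then $v^*$ is $\mathcal F$-measurable. Given $\mathcal F$, the observations in $F$ are i.i.d. with law $P(\cdot\mid F)$.

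Put $e^*=Gw^*$ and $y_i=T_i^\circ-e_i^*$. If $X_i\notin F$, then $y_i=z_i^*$. If $X_i\in F$, then $e_i^*=\langle U_i,v^*\rangle$, and w.h.p. $|e^*_i|\le KQ$ by (4) and a union bound. So among the observations in $F$ we have $y_i\le KQ$, and $y_i>0$ for at most $KQ$ of them.

Now let $\Delta=w-w^*$ and $m=|S\setminus S^*|$. Then

$$|z_i-y_i|\le|(G\Delta)_i|+1/n.\tag{13}$$

Write $\Delta=\Delta^1+\Delta^2+\Delta^3$, where all unspecified entries are zero and

- $\Delta^1_i=\Delta_i$ for $i\in S\triangle S^*$;
- $\Delta_i^2=(y_i)_+$ for $i\in S\cap S^*$ with $X_i\in F$;
- $\Delta_i^3=(z_i)_+-(y_i)_+$ for $i\in S\cap S^*$.

These vectors have at most $2m$, $KQ$ and $KN$ nonzero entries. Their norms are at most $KN\sqrt m$, $KQ^{3/2}$ and, by (7) and (13), $K\sqrt{M/N}\,\|\Delta\|+1$. Since $Q^{3/2}\le N\sqrt M$ and $M=o(N)$, it follows that

$$\|\Delta\|\le KN\sqrt{m+M},\qquad\|\Delta^3\|\le K\sqrt{MN(m+M)}.$$

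Apply (7) to each part and use $Q^2=MN$. For every $H$ of size $h$,

$$\begin{aligned}\|(G\Delta)_H\|&\le\frac{K\sqrt M}N\Big(N\sqrt{m(m+h)}+Q^{3/2}\sqrt{Q+h}+\sqrt{MN(m+M)(N+h)}\Big)\\&\le K\sqrt{M(m+M)(m+M+h)}.\end{aligned}\tag{14}$$

There are again two cases.

- If $\gamma\le\gamma^*$, take $H=S\setminus S^*$. On this set $z_j\le\gamma^*$ and $y_j=z_j^*\ge\gamma^*-KM$. Hence $|z_j^*-\gamma^*|\le KM+|(G\Delta)_j|$.
- If $\gamma>\gamma^*$, take $H=S^*\setminus S$. On this set $y_j\le\max(\gamma^*,KQ)\le\gamma$ and $z_j\ge\gamma-KM$. Hence $|z_j-\gamma|\le KM+|(G\Delta)_j|$.

Suppose $m\ge M$. By (14), half of $H$ has $|(G\Delta)_j|\le K\sqrt{Mm}$. Lemma 5 then gives $m\le K(M+\sqrt{Mm})$. Thus $m\le KM$ in all cases.

Using (14) with $h=\lceil M\rceil$, we conclude that

$$|v-v^*|\le KN\sqrt M,\qquad|e_i-e_i^*|\le KM\ \text{ for all but at most $M$ indices}.\tag{15}$$

*Step 3: counting.*

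For a large constant $K_2$ put

$$A_\pm=F\cap\{T_{\sigma^\circ}\le\langle U,v^*\rangle\pm K_2M\}.$$

Consider an index that is exceptional neither in Step 1 nor in (15).

- If $X_i\in C$, then $X_i$ is interior to $C_k$. So $w_i=0$ and $T_i\le T_\sigma(X_i)\le e_i$. This gives first $X_i\in F$ and then $X_i\in A_+$.
- If $X_i\in A_-$, then $T_\sigma(X_i)<e_i\le\langle U_i,v\rangle$, so $X_i\in C$.

Therefore

$$P_n(A_-)-KM/n\le P_n(C)\le P_n(A_+)+KM/n.\tag{16}$$

By (4) and (15), outside a set of $P$-measure $2n^{-20}$ we have $|\langle U,v\rangle|\le K_1Q-1$ and $|\langle U,v-v^*\rangle|\le KM$. With (3) and (6), this gives

$$P(C\triangle A_\pm)\le KM/n,\qquad P(C\triangle A)\le KQ/n.\tag{17}$$

For fixed $k,\rho^\circ,\sigma^\circ$, the sets $A_\pm$ and $A$ are $\mathcal F$-measurable subsets of $F$. Apply Bernstein's inequality conditionally on $\mathcal F$, and take a union bound over these parameters. By (17), w.h.p.

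$$\Big|P_n(A_\pm)-P_n(A)-\frac{P_n(F)}{P(F)}\big(P(A_\pm)-P(A)\big)\Big|\le\frac{K\sqrt{Q\log n}}n .$$

By (5), $P_n(F)/P(F)=1+O(\sqrt{\log n/n})$, so this ratio can be replaced by one. Combining with (16) and (17) proves the bound. It is $o(1)$ because $M=o(\sqrt n)$ and $Q\le n^{3/4}$. □

**Proof of Theorem 2** The boundary of $C_k$ holds $k-\#\{z_i<0\}$ observations. By (10), (3) and (5), this equals

$$k-\#\{T_i<0\}+o(N)=\#\{\rho\le R_i\le R_{(k)}\}+o(N).$$

By Lemma 3 it lies in $[N/K,KN]$. Under the assumption of (d), it is asymptotic to $(\varphi/L)N\sqrt{2L/\varphi}=\sqrt{2n\varphi\tan r}$. This proves the claims about $B_n$, and it shows that $k_n\le\tilde k\le k_n+KN$ w.h.p.

On caps centred at $\mu$, the process $\alpha_n$ is a uniform empirical process indexed by content. Hence, for any $\epsilon_n\to0$,

$$\mathbb E\sup\big\{|\alpha_n(A)-\alpha_n\{R\le r\}|:\ A\text{ centred at }\mu,\ |P(A)-t|\le\epsilon_n\big\}\to0.\tag{18}$$

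For (b), apply Lemma 6 to the interior of $\hat C_n$, whose empirical measure is $(k_n-B_n)/n=t+o(1)$. We obtain

$$\sqrt n(t-P(\hat C_n))+q-B_n/\sqrt n=\alpha_n(A)+o(1),$$

and $P(A)=t+o(1)$ by (5). Now use (18) and the central limit theorem for $\alpha_n\{R\le r\}$.

For (a), write $C_{\tilde k}=C(\rho,v)$. Lemma 6 with $\sigma=0$ shows that $C(0,v)$ holds $o(n)$ observations. So $\tilde C_n=C(\sigma,v)$ for some $0<\sigma<\rho$. This cap holds at least $k_n$ observations, and its interior holds fewer. Apply Lemma 6 to both sets, which share the same $A$. W.h.p.,

$$\sqrt n(t-P(\tilde C_n))+q=\alpha_n(A)+o(1),\qquad P(A)=t+o(1).$$

The exceptional event has probability $O(1/n)$, and all terms are $O(\sqrt n)$ on it. By (18),

$$\mathbb E\big|\sqrt n(t-P(\tilde C_n))+q-\alpha_n\{R\le r\}\big|\to0.\tag{19}$$

This proves (a). □

We can now state the consequences for tolerance regions. Let $q_\alpha$ be the $(1-\alpha)$-quantile of $N(0,t(1-t))$.

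**Theorem 3** *Assume either $\zeta_n\to0$ or (C1)–(C4).*

*(a) If $q=q_\alpha$, then $\mathbb P\{P(\tilde C_n)\ge t\}\to1-\alpha$.*

*(b) If $q=0$, then $\mathbb EP(\tilde C_n)=t+o(n^{-1/2})$.*

*(c) For every $q$, $\overline P(\tilde C_n)\to t$ in probability. Thus no cap of the same area has asymptotically larger content.*

**Proof** Part (a) follows from (1). Part (b) follows by taking expectations in Theorem 1(a) or in (19). For (c), use $\overline P(\tilde C_n)\ge P(\tilde C_n)$, Lemma 1(b), and the bound $\tilde k\le k_n+d+1$ or $\tilde k\le k_n+KN$. □

**Remark** The same region serves in both regimes, and constructing it requires no knowledge of $\mu$, $D$, $L$ or $\delta_n$. We make no claim about the cost of computing $C_k$, which is a combinatorial problem.

## 4 The von Mises–Fisher example

The two regimes cannot be joined into one, as the following result shows.

**Theorem 4** *Let $P$ have density proportional to $\exp(\lambda d\langle x,\mu\rangle)$, with $\lambda>0$ fixed and $d\to\infty$. Take $q=q_\alpha$. Then $\mathbb P\{P(C)\ge t\}$ has the following limits.*

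| Dimension | $C=\hat C_n$ | $C=\tilde C_n$ |
|---|---|---|
| (a) $d^3\log^4d\ll n$ | $1-\alpha$ | $1-\alpha$ |
| (b) $n^{1/3}\ll d\ll n^{2/3}$ | $0$ | $0$ |
| (c) $n\log^2n\ll d\ll n^2$ | $0$ | $1-\alpha$ |

*In case (c), $t-P(\hat C_n)$ has exact order $d^{1/4}n^{-1/2}$ in probability.*

**Proof** Here $U$ is uniform and independent of $R$, and the minimum volume caps are centred at $\mu$. The density of $R$ is proportional to $e^{\lambda d\cos\rho}\sin^{d-1}\rho$. The function $\lambda\cos\rho+\log\sin\rho$ has a unique, nondegenerate maximum at some $\rho_0\in(0,\pi/2)$.

By Laplace's method, the densities of $R$ and $\cos R$ are $O(\sqrt d)$. Also, the density of $\sqrt d(R-\rho_0)$ converges locally uniformly, together with its derivative, to a normal density.

(a) Let $C'$ be any cap and $C''$ the cap of the same radius centred at $\mu$. Let $f_0$ be the value of the density $f$ on the boundary of $C''$. Then

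$$\int_{C'\triangle C''}|f-f_0|=P(C'')-P(C')\le2\eta(C'),\qquad P(C''\triangle C^*)\le\eta(C').$$

For $y\le1$, the set $\{|\log(f/f_0)|\le y\}$ has probability at most $Ky/\sqrt d$. Outside it, $|f-f_0|\ge yf/2$. Therefore

$$P(C'\triangle C^*)\le Ky/\sqrt d+5\eta(C')/y .$$

Taking $y=(d/n)^{1/4}$ gives $\delta_n\le K(nd)^{-1/4}$. So $\zeta_n^2\le K(d^3/n)^{1/4}\{\log d+\log(n/d^3)\}\to0$, and Theorem 1 applies.

(b) We construct a cap of radius $r$ that holds too many observations. Let $b=\epsilon n^{-1/3}$, with $\epsilon$ small and fixed; the constants below do not depend on $\epsilon$. Define $\rho$ by $\cos\rho=\sqrt{1+b^2}\cos r$, so that $0\le r-\rho\le Kb^2$. Put $\tau=(\cos\rho-\cos R)/\sin R$. For a unit vector $\omega\perp\mu$, the set

$$C_\omega=\{\tau\le b\langle U,\omega\rangle\}$$

is a cap of radius $r$. Its content $p$ does not depend on $\omega$. Expand the distribution function of $\sqrt d\,\tau$ to second order at zero. Since $\sqrt d\langle U,\omega\rangle$ has mean zero and variance one,

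$$p\ge P\{R\le\rho\}-Kb^2\ge t-K\sqrt d\,b^2 .$$

The band $A=\{0<\tau\le b/\sqrt d\}$ has probability of order $b$. Let $\omega$ be the direction of $\sum_{X_i\in A}U_i$, or a fixed direction if the sum is zero. Put $V=\sum_{i\ge2,\,X_i\in A}U_i$. By Markov's inequality, $|V|\le K\sqrt{nb}$ with probability at least $1/2$.

Let $\theta$ be the angle between $U_1$ and the direction of $V$, and $\theta'$ the angle between $U_1$ and $\omega$. Then $\sqrt{d-1}\cot\theta$ has Student's $t_{d-1}$ law and is independent of $(R_1,V)$. Also, $\mathbb P\{\tau(X_1)\le b\cos\theta\}=p$.

If $X_1\notin A$, then $\theta'=\theta$. If $X_1\in A$, then

$$\cot\theta'=\frac{1+|V|\cos\theta}{|V|\sin\theta}\ge\cot\theta+\frac1{|V|},$$

and $X_1\in C_\omega$ exactly when $\cot\theta'$ reaches a threshold in $(0,2/\sqrt d]$ determined by $R_1$. Since $nb\gg d$, replacing $\theta$ by $\theta'$ raises this conditional probability by at least $\sqrt{d/(nb)}/K$.

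Let $W$ be the largest empirical measure of a cap of radius $r$. We have shown that

$$\mathbb EW\ge\mathbb P\{X_1\in C_\omega\}\ge p+\sqrt{db/n}/K\ge t+\big(\sqrt\epsilon/K-K\epsilon^2\big)\sqrt d\,n^{-2/3}.$$

For small $\epsilon$ the coefficient is positive. In the range (b), $\sqrt d\,n^{-2/3}\gg n^{-1/2}+d/n$. By the Efron–Stein inequality, $\operatorname{Var}W\le1/n$. So with probability tending to one, some cap of radius $r$ holds at least $k_n+2d+2$ observations, and a slightly smaller one holds at least $k_n+d+1$. By Lemma 1(a), both $\hat C_n$ and $\tilde C_n$ then have radius below $r$, and hence content below $t$.

(c) Conditions (C1)–(C3) hold with $D=d$ and with $L$ and $\beta$ of order $\sqrt d$. Condition (C4) becomes $n\log^2n\ll d\ll n^2$. Apply Theorems 2 and 3, noting that $B_n/\sqrt n$ has order $d^{1/4}\to\infty$. □

Part (c) holds, with the same proof, for every density whose ratio to the one above lies between two fixed positive constants. Parts (a) and (b) show that the exponent $1/3$ supplied by Theorem 1 is sharp for this family. The ranges $n^{2/3}\lesssim d\lesssim n\log^2n$ and $d\gtrsim n^2$, and the logarithmic window near $n^{1/3}$, are not settled here.
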